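\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rema}{Remark}
\newtheorem{exam}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TTC}{\operatorname{TTC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dm}{\Delta_{\min}}
\newcommand{\Pmax}{\Phi_{\max}}
\newcommand{\Psum}{\Phi_{\mathrm{sum}}}

\title{Exact Core Regret for Bandit Learning in Housing Markets}
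\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a housing market, $N$ players exchange the indivisible goods they own, and the target outcome is the core. When preferences are learned from bandit feedback, the best known guarantee is a core regret of $O(N\log T/\Dm^2)$ per player, where $T$ is a known horizon and $\Dm$ is the smallest preference gap. We determine the optimal regret market by market, including the leading constant. For Gaussian rewards and for arbitrary rewards in $[0,1]$, the attainable vectors of coefficients of $\log T$ form an explicit polyhedron, described by fractional feedback arc sets. A decentralized anytime algorithm attains each of them, and no consistent centralized policy does better. The algorithm also has finite-horizon guarantees. In the individual bound, $\Dm$ is replaced by a core margin that can be arbitrarily larger. Moreover, up to lower-order terms, $O(N\log T/\Dm^2)$ is achievable for the regret of all $N$ players together.
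\end{abstract}

\section{Introduction}

In the housing market of \citet{ss74}, each of $N$ agents owns one indivisible good, and goods change hands without money. Under strict preferences the core is a single allocation, computed by the Top Trading Cycle (TTC) algorithm \citep{rp77}.

\citet{lin} asked what it costs to reach this allocation when the agents (players) must learn their preferences over the goods (arms) by trying them. The main theorem of that paper gives a decentralized algorithm that knows the horizon $T$ and guarantees every player a core regret of $O(N\log T/\Dm^2)$. A lower bound for markets with a single trading cycle shows that one player can be forced to pay this order. The paper also gives an anytime algorithm, which is centralized and has regret $O(N^2\log T/\Dm^2)$. To our knowledge these are the best published bounds for the model.

They identify the order of the regret for the worst-placed player in the worst market. They leave open what a given market costs, and how that cost can be divided among its players. We answer both questions. To confirm the core, the players need only rule out each cycle of trades that might block it, and the players on a cycle can pool their evidence against it. Our results are the following.

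\begin{itemize}
\item \textbf{The exact regret region.} For any market with mean rewards below $1$, we characterize the vectors $z$ for which some consistent policy gives each player $p_i$ regret at most $(z_i+o(1))\log T$ (Corollary~\ref{cor:region}). They are described by a linear program of polynomial size. The result covers Gaussian rewards and the class of all distributions on $[0,1]$.

\item \textbf{An optimal decentralized anytime algorithm.} Fix an objective, such as the largest regret or the total regret. Algorithm~\ref{alg} attains its optimal constant in all these markets simultaneously (Theorems~\ref{thm:exact} and~\ref{thm:lower}). Decentralization and an unknown horizon therefore cost nothing to first order.

\item \textbf{Stronger bounds at every horizon.} With the first objective, each player's regret has leading term $O(N\log T/\Gamma^2)$, where the core margin $\Gamma\ge\Dm$ may be arbitrarily larger than $\Dm$. With the second, the \emph{sum} of all positive regrets has leading term $O(N\log T/(\Gamma\Dm))$, which saves a factor of at least order $N$ over the sum of Lin's bounds. Both choices retain the individual bound $O(N\log T/\Dm^2)$ for all $T\ge2$ (Theorem~\ref{thm:finite}).

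\item \textbf{The sharp worst-case constant.} The optimal coefficient of the largest regret is at most $2(N-1)/\Gamma^2$, and the constant $2(N-1)$ cannot be lowered (Corollary~\ref{cor:worst}). The corresponding worst-case coefficient in Lin's theorem is $192N/\Dm^2$.
\end{itemize}

\section{Related Work}

\paragraph{Multi-player and Structured Bandits}
We transmit statistics through deliberate collisions, as in \citet{bp19}. Decentralized players can match the centralized constant when they share the same means \citep{pw19}, and approach the centralized order for maximum weight matching \citep{shi21}. Our lower bound uses the change-of-measure method of \citet{gl97}. Solving an estimated lower-bound program is a standard way to match such a bound \citep{cmp17}. Checking new samples against earlier estimates appears in \citet{ls17}, and guessing an answer before verifying it appears in \citet{karnin16}.

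\paragraph{Bandits in Two-sided Matching Markets}
Logarithmic stable regret was studied by \citet{lmj20}, \citet{sbs21} and \citet{kl23}, among others. \citet{basu25} gives instance-dependent lower bounds, and \citet{pbj25} study the identification of a stable matching. The admissible gap of \citet{agd26} is a two-sided counterpart of our core margin.

The closest work in method is \citet{xu26}. They find the exact regret region of centralized serial dictatorship with Gaussian rewards, at instances where the players have distinct favorite arms. They describe the region as the image of a polyhedron of pairwise counts, decompose counts into matchings, use epochs of length about $e^{k^2}$ with replays of the estimated matching, and exclude cancellation of regrets by induction along the priority order. All of these devices have counterparts here. In their model the information constraints are separate quotas for single pairs. In a housing market the order of trade is itself unknown, and the constraints couple the players along cycles. Our results also allow competing favorites and nonparametric rewards, need no platform, and include finite-horizon bounds.

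\section{Problem Setting}

We use the model of \citet{lin}. There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_N$, with $N\ge2$, and $p_i$ owns $a_i$. In each round every player proposes to an arm or abstains. If $p_i$ alone proposes to $a_j$ in round $t$, she is matched and her reward $X_i(t)$ is drawn from $\nu_{ij}$. An unmatched player receives $0$. Each player sees her own reward and the proposals to her own arm. Given the proposals, rewards are independent of each other and of the past. Lin needs independence across players only for the lower bound, whereas we use it for both bounds.

Write $\rho(P)$ for the mean of $P$. An \emph{instance} $\nu=(\nu_{ij})$ has utilities $U(i,j)=\rho(\nu_{ij})\in[0,1]$ that are distinct within each row. The smallest difference within a row is $\Dm$. We identify complete matchings with permutations of $[N]$.

\begin{defn}[Core]
A matching is in the core if no set of players can redistribute their own arms so that none of them is worse off and one is better off.
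\end{defn}

Let $\mu^*$ be the unique core matching, and put $\Delta_{ij}=U(i,\mu^*(i))-U(i,j)$. These gaps can be negative. The \emph{core regret} is the vector $\Reg(T)$ with entries
\[
\Reg_i(T)=T\,U(i,\mu^*(i))-\E\sum_{t=1}^T X_i(t).
\]
Vector inequalities are coordinatewise. The notation $O(\cdot)$ hides universal constants, while $O_\nu(\cdot)$ and $o(\cdot)$ may depend on the instance.

\paragraph{Offline Top Trading Cycles}
Given a real matrix $V$, let each remaining player point to the owner of her best remaining arm, breaking ties by index. Execute a cycle of pointers, remove its players and arms, and repeat. Call the result $\TTC(V)$. Then $\mu^*=\TTC(U)$.

Consider the complete directed graph on $[N]$ with loops, where the arc $(i,j)$ means that $p_i$ takes $a_j$. A \emph{rival} of a matching $\mu$ is a simple directed cycle, possibly a loop, that contains an arc $(i,j)$ with $j\ne\mu(i)$. The next lemma is a form of the classical argument of \citet{rp77}.

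\begin{lem}\label{lem:rival}
(i) If $\mu\ne\TTC(V)$, some rival of $\mu$ has $V(i,j)\ge V(i,\mu(i))$ on all its arcs.
(ii) Every rival of $\mu^*$ has an arc with $\Delta_{ij}>0$.
\end{lem}

\begin{proof}
(i) Take the first trading cycle of $V$ on which $\mu$ differs from $\TTC(V)$. Under $\mu$, the arms removed earlier go to the players removed earlier. So for each $i$ on this cycle, the arm $\mu(i)$ is still available when $p_i$ points to her best available arm. This cycle is the required rival.

(ii) Let $C$ be a simple cycle with $\Delta_{ij}\le0$ on all arcs, and let $C'$ be the first trading cycle of $U$ that meets it. All arms of $C$ are available when $C'$ forms. By strictness, the successor on $C$ of any common vertex $i$ is $\mu^*(i)$, which is again a common vertex. Thus $C=C'$, which is not a rival.
\end{proof}

\paragraph{Reward Models}
We treat two models, and the players know which one applies. Each comes with a reference class $\cP$ for lower bounds, a distance, an upward shift $P^{+\eps}$, and an information rate $K$.
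\begin{itemize}
\item[(S)] All rewards are $1$-subgaussian, and $\cP=\{\mathcal N(u,1):u\in[0,1]\}$. Here $\dist(P,Q)=|\rho(P)-\rho(Q)|$, the shift $P^{+\eps}$ is the translate of $P$ by $\eps$, and $K(P,m)=(m-\rho(P))_+^2/2$.
\item[(B)] All rewards lie in $[0,1]$, and $\cP$ consists of all distributions on $[0,1]$. Here $\dist(P,Q)=\sup_y|F_P(y)-F_Q(y)|$, where $F_P$ is the distribution function of $P$. The shift $P^{+\eps}$ has distribution function $(F_P-\eps)_+$ on $[0,1)$ and its remaining mass at $1$. For $m<1$,
\[
K(P,m)=\max_{0\le\lambda\le1/(1-m)}\E_{X\sim P}\log\bigl(1+\lambda(m-X)\bigr).
\]
\end{itemize}
Lin's upper bound is stated in model (S), and Lin's lower bound in model (B). For $P\in\cP$ and $\rho(P)<m<1$, the rate $K(P,m)$ equals
\[
D_{\inf}(P,m,\cP)=\inf\{D(P,P'):P'\in\cP,\ \rho(P')>m\},
\]
where $D$ is the Kullback--Leibler divergence. Lemma~\ref{lem:models} collects the facts we need about both models.

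\paragraph{Exploration Plans}
A plan $x$ asks $p_i$ to spend about $x_{ij}\log T$ rounds on $a_j$.

\begin{defn}[Plans]
A matrix $x\in\R_+^{N\times N}$ is \emph{balanced} for $\mu$ if
\begin{equation}\label{eq:balance}
x_{i\mu(i)}=0\quad\text{and}\quad\sum_j x_{ij}=\sum_k x_{k\mu(i)}\qquad\text{for all }i.
\end{equation}
Given weights $w\in\R_+^{N\times N}$, let $\cX(\mu,w)$ be the set of balanced $x$ such that
\begin{equation}\label{eq:cover}
\sum_{(i,j)\in C}w_{ij}x_{ij}\ge1\qquad\text{for every rival $C$ of $\mu$}.
\end{equation}
If all means are below $1$, put $K_{ij}=K(\nu_{ij},U(i,\mu^*(i)))$ and $\cX(\nu)=\cX(\mu^*,(K_{ij}))$.
\end{defn}

Condition~\eqref{eq:balance} says that a player is away from her assigned arm exactly as long as others use it. Condition~\eqref{eq:cover} says that the evidence $w_{ij}x_{ij}$ is a fractional feedback arc set for the rivals. It has the usual shortest-path reformulation: \eqref{eq:cover} holds if and only if some $\delta\in\R^{N\times N}$ satisfies
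\[
\delta_{kk}=0,\qquad \delta_{kj}\le\delta_{ki}+w_{ij}x_{ij}\ \ (\text{all }i,j,k),\qquad \delta_{ji}+w_{ij}x_{ij}\ge1\ \ (j\ne\mu(i)).
\]
Indeed, under \eqref{eq:cover} the shortest-path distances are a solution. Conversely, in any solution $\delta_{ji}$ is at most the length of every path from $j$ to $i$. So $\cX(\mu,w)$ has a linear description with $O(N^2)$ variables and $O(N^3)$ constraints.

The regret vector of a plan is $r(x)$, where $r_i(x)=\sum_j\Delta_{ij}x_{ij}$. An \emph{objective} is a function $\Phi(r)=\max_{(v,b)\in\mathcal V}(\langle v,r\rangle+b)$, for a finite nonempty set $\mathcal V\subset\R_+^N\times\R$. Examples are weighted sums, $\Pmax(r)=\max_i r_i$, and $\Psum(r)=\sum_i(r_i)_+$. The value of the market is
\[
\Phi^*(\nu)=\inf_{x\in\cX(\nu)}\Phi(r(x)).
\]

\section{Decentralized Anytime Algorithm}

Algorithm~\ref{alg} runs in \emph{attempts} $h=1,2,\dots$. An attempt guesses a matching $\mu$ and tests it in \emph{steps} $s=1,2,\dots$. Each step uses the current estimates to choose a plan, carries out the plan, and checks that the new samples agree with those estimates. Every passed step earns a longer period of playing $\mu$. A failure starts the next attempt at twice the precision. The parameters are
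\[
\eps_{h,s}=2^{-h}s^{-1/4},\qquad \ell_s=s\log N,\qquad n_{h,s}=\bigl\lceil4\eps_{h,s}^{-2}\log(6Ns)\bigr\rceil.
\]

\begin{algorithm}[t]
\caption{Guess-and-Verify TTC (from the view of player $p_i$)}\label{alg}
\begin{algorithmic}[1]
\Require the number of players $N$ and an objective $\Phi$.
\For{$h=1,2,\dots$}
\State Play $n_{h,1}$ sweeps. Let $Q_{ij}$ be the empirical distribution of these rewards from $a_j$.\label{l:init}
\State Broadcast $V(i,\cdot)$ and set $\mu=\TTC(V)$.\label{l:guess}
\For{$s=1,2,\dots$}
\State Set $\eps=\eps_{h,s}$. Broadcast $g_{ij}$ and $w_{ij}$ for all $j$.\label{l:send}
\State If $u^h\notin\cX(\mu,w)$, go to the next attempt.\label{l:check}
\State Let $x^{h,s}$ minimize $\Phi(r^g(x))$ over $x\in\cX(\mu,w)$ with all $x_{ij}\le\eps^{-2}$.\label{l:lp}
\State Play the schedule of $\ell_s x^{h,s}$.\label{l:plan}
\State Play $n_{h,s+1}$ sweeps, then play $\mu$ for $\lceil2\ell_s\eps^{-2}\rceil$ rounds.\label{l:extra}
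\State Let $Q'_{ij}$ be the empirical distribution of the rewards from $a_j$ in Lines~\ref{l:plan}--\ref{l:extra}.\label{l:new}
\State Broadcast whether $\max_j\dist(Q'_{ij},Q_{ij})\le2\eps$. If anyone says no, go to the next attempt.\label{l:vote}
\State Set $Q=Q'$ and play $\mu$ for $N^{s(s-1)/2}$ rounds.\label{l:exploit}
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Messages}
The number $V(i,j)$ is $\rho(Q_{ij})$, clipped to $[0,1]$ and rounded to a multiple of $2^{-h}$. In step $s$, put $\theta_i=\rho(Q_{i\mu(i)})-3\eps$ and
\begin{align*}
g_{ij}&=\rho(Q_{i\mu(i)})-\rho(Q_{ij})+2\eps,&&\text{clipped to $[-1,1]$ and rounded up},\\
w_{ij}&=\min\bigl\{s,\ K(Q_{ij}^{+2\eps},\theta_i)\bigr\},&&\text{rounded down}.
\end{align*}
Both are rounded to multiples of $4^{-h}/s$, so each takes $O(h+\log s)$ bits. They are pessimistic estimates of the cost and of the information in one sample. We write $r^g_i(x)=\sum_jg_{ij}x_{ij}$. The uniform plan $u^h$ equals $4^h$ when $j\ne\mu(i)$ and $0$ otherwise. If Line~\ref{l:check} is passed, then $u^h$ is feasible in Line~\ref{l:lp}, and a minimizer exists by compactness.

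\paragraph{Sweeps and Schedules}
A \emph{sweep} plays the $N$ cyclic shifts once each, and so samples every pair once. To schedule $\ell x$, let $B$ be the largest row sum of $x$, and put $B-\sum_jx_{ij}$ in position $(i,\mu(i))$. By \eqref{eq:balance}, all row and column sums now equal $B$. Birkhoff's theorem writes this matrix as a combination of at most $N^2$ permutation matrices, with coefficients $\beta_k\ge0$ summing to $B$. Play the $k$-th permutation for $\lceil\ell\beta_k\rceil$ rounds. The schedule lasts at most $\ell B+N^2$ rounds and samples $(i,j)$ at least $\ell x_{ij}$ times. If $\mu=\mu^*$, it costs $p_i$ at most $\ell r_i(x)+N^2$.

\paragraph{Broadcasts}
Group the pairs $\{i,k\}$ by the value of $i+k \bmod N$. The pairs in a group are disjoint, and each group gets two rounds, one per direction. The sender proposes to the listener's arm to send $1$, and to her own arm to send $0$. All other players propose to their own arms. In $2N$ rounds, every player thus sends one bit to every other player without error. The broadcasts of a step take $O(N^2(h+\log s))$ rounds.

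\begin{rema}
The players need common indices and a common clock, as in \citet{lin}. They do not need the public availability flags used there, and a collision indicator can replace the list of applicants. All joint choices are made by fixed deterministic rules from the broadcast data, so the players stay synchronized even when their estimates are wrong.
\end{rema}

\subsection{Theoretical Analysis}

The following quantity takes the place of the minimum preference gap.

\begin{defn}[Core Margin]
$\Gamma=\min_C\max_{(i,j)\in C}\Delta_{ij}$, where $C$ ranges over the rivals of $\mu^*$.
\end{defn}

Lemma~\ref{lem:rival}(ii) gives $1\ge\Gamma\ge\min\{\Delta_{ij}:\Delta_{ij}>0\}\ge\Dm$. Example~\ref{ex:two} shows that $\Gamma$ can exceed both of the last two quantities by an arbitrary factor.

\begin{thm}[Asymptotic Regret]\label{thm:exact}
In either model and for any objective $\Phi$, Algorithm~\ref{alg} satisfies $\Reg_i(T)\le O_\nu((\log T)^{5/4})$ for every instance and player. If all means are below $1$, then
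\[
\limsup_{T\to\infty}\ \Phi\!\left(\frac{\Reg(T)}{\log T}\right)\le\Phi^*(\nu).
\]
\end{thm}

\begin{thm}[Finite-horizon Regret]\label{thm:finite}
Let
\[
\cE(T)=\left(\frac{N(\log N)^{1/8}}{\Gamma^2}+N^2\log^2\frac2\Gamma\right)(\log T)^{7/8}.
\]
In either model, for every instance and every $T\ge2$, Algorithm~\ref{alg} satisfies
\begin{align}
\max_i\Reg_i(T)&\le O\!\left(\frac{N\log T}{\Gamma^2}+\cE(T)\right)&&\text{if }\Phi=\Pmax,\label{eq:max}\\
\sum_i(\Reg_i(T))_+&\le O\!\left(\frac{N\log T}{\Gamma\Dm}+N\cE(T)\right)&&\text{if }\Phi=\Psum.\label{eq:sum}
\end{align}
With either objective, every player has $\Reg_i(T)\le O(N\log T/(\Gamma\Dm))\le O(N\log T/\Dm^2)$.
\end{thm}

The leading terms come from the plans in Line~\ref{l:plan}. The remainder $\cE(T)$ covers sweeps, communication and mistakes. We have not optimized the universal constants.

For the analysis, let the algorithm run forever, and let $q_h$ be the probability that attempt $h$ starts. The \emph{table} of step $s$ consists of the empirical distributions formed in Line~\ref{l:init} if $s=1$, and in Line~\ref{l:new} of step $s-1$ otherwise. Let $\cF_{h,s}$ be the event that attempt $h$ forms this table and that some entry is farther than $\eps_{h,s}$ from the corresponding $\nu_{ij}$. A step \emph{passes} if it reaches Line~\ref{l:exploit}. A step $(h,s)$ is \emph{good} if it reaches Line~\ref{l:plan}, its guess is $\mu^*$, and $\cF_{h,s}$ does not occur. Let $\cG_T$ be the set of good steps that finish Line~\ref{l:plan} by round $T$. We derive both theorems from Lemmas~\ref{lem:attempts}--\ref{lem:quality}, stated below.

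\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The cap in Line~\ref{l:lp} gives $r_i(x^{h,s})\le N4^h\sqrt s$. Steps in $\cG_T$ have $s=O(\sqrt{\log T})$, so Lemmas~\ref{lem:attempts} and~\ref{lem:account} give the first claim.

Fix a real $c>\Phi^*(\nu)$, and take $s_0$ from Lemma~\ref{lem:quality}(c). Since $\sum_hq_h4^h<\infty$, the good steps with $s<s_0$ contribute at most a constant independent of $T$ to \eqref{eq:account}. Let
\[
W_T=\sum_{(h,s)\in\cG_T,\ s\ge s_0}\ell_s .
\]
We show that $\E W_T/\log T\to1$. The number $H$ of attempts has $\E H=\sum_hq_h<\infty$. So almost surely there is a last attempt, and all its steps pass. By Lemma~\ref{lem:sound}, its guess is almost surely $\mu^*$. By Lemma~\ref{lem:attempts} and the Borel--Cantelli lemma, all but finitely many of its steps are good.

Let $t_s$ be the round in which step $s$ of this attempt finishes Line~\ref{l:plan}. Apart from Line~\ref{l:exploit}, the length of a step is at most polynomial in $s$. Hence
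\[
\log t_s\sim\tfrac12s^2\log N\sim\sum_{s'\le s}\ell_{s'} .
\]
The earlier attempts contribute a finite amount to $W_T$, so $W_T/\log T\to1$ almost surely. Lemma~\ref{lem:account} gives $W_T\le16H\log T$, and dominated convergence applies.

Now let $(v,b)\in\mathcal V$. Each step counted in $W_T$ has $\langle v,r(x^{h,s})\rangle\le c-b$. As $v\ge0$, \eqref{eq:account} yields
\[
\frac{\langle v,\Reg(T)\rangle}{\log T}+b\le\frac{\E W_T}{\log T}(c-b)+b+o(1)=c+o(1).
\]
Take the maximum over the finite set $\mathcal V$, and let $c$ decrease to $\Phi^*(\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
If $T<N$, all claims follow from $\Reg_i(T)\le T$. Let $T\ge N$, and put
\[
M=\E\sum_{(h,s)\in\cG_T}\ell_s\,\Phi(r(x^{h,s})).
\]
Both objectives satisfy $r_i\le\Phi(r)$, so \eqref{eq:account} gives $\Reg_i(T)\le M+O(\cE(T))$. For $\Psum$, replace $r_i$ by $(r_i)_+$ in \eqref{eq:account} and sum over $i$. This gives $\sum_i(\Reg_i(T))_+\le M+O(N\cE(T))$. By Lemmas~\ref{lem:attempts}, \ref{lem:account} and~\ref{lem:quality},
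\begin{align*}
M&\le16\log T\sum_hq_hN4^h=O\!\left(\frac{N\log T}{\Gamma^2}\right)&&\text{for }\Pmax,\\
M&\le16\log T\sum_hq_h\frac{56N2^h}{\Dm}=O\!\left(\frac{N\log T}{\Gamma\Dm}\right)&&\text{for }\Psum.
\end{align*}
This proves \eqref{eq:max} and \eqref{eq:sum}. Finally, $(N-1)\Dm\le1$ implies $N\le2/\Dm$. Together with $\log N\le\log T$, $\Dm\le\Gamma$ and $\log^2(2/\Gamma)=O(1/\Gamma)$, this gives $\cE(T)=O(N\log T/(\Gamma\Dm))$, and the last claim follows.
\end{proof}

The four lemmas are proved in Appendix~\ref{app:upper}. The first controls the number of attempts.

\begin{lem}[Attempts]\label{lem:attempts}
We have $\PP(\cF_{h,s})\le q_h/(18s^2)$ and $q_h\le\min\{1,10^{h_0-h}\}$, where $h_0=\lceil\log_2(14/\Gamma)\rceil$. Consequently
\[
\sum_hq_h2^h=O(1/\Gamma),\qquad\sum_hq_h4^h=O(1/\Gamma^2),\qquad\sum_hq_hh=O(\log^2(2/\Gamma)).
\]
\end{lem}

The second shows that a wrong guess rarely survives, however inaccurate the estimates are.

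\begin{lem}[Verification]\label{lem:sound}
Condition on the history up to a guess $\mu\ne\mu^*$. Then steps $1,\dots,s$ of that attempt all pass with probability at most $N^{-s(s+1)/2}$.
\end{lem}

The last two reduce the regret to the cost of the plans in good steps, and bound that cost.

\begin{lem}[Regret Accounting]\label{lem:account}
Let $T\ge N$. Every step begun by round $T$ has $s\le S:=4\sqrt{\log T/\log N}$. Each attempt contributes at most $16\log T$ to $\sum_{\cG_T}\ell_s$, and
\begin{equation}\label{eq:account}
\Reg_i(T)\le\E\sum_{(h,s)\in\cG_T}\ell_s\,r_i(x^{h,s})+O(\cE(T)).
\end{equation}
\end{lem}

\begin{lem}[Cost of a Plan]\label{lem:quality}
In a good step $(h,s)$, the value $\Phi(r(x^{h,s}))$ is at most
\begin{itemize}
\item[(a)] $N4^h$, if $\Phi=\Pmax$;
\item[(b)] $56N2^h/\Dm$, if $\Phi=\Psum$;
\item[(c)] $c$, if all means are below $1$, $c>\Phi^*(\nu)$ and $s\ge s_0$, where $s_0$ depends only on $\nu$, $\Phi$ and $c$.
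\end{itemize}
\end{lem}

\section{Regret Lower Bound}

In this section a policy may be centralized, observe all rewards, and know $T$.

\begin{defn}[Uniformly Consistent Policies]
A policy is uniformly consistent if $(\Reg_i(T))_+=o(T^\alpha)$ for every player $p_i$, every $\alpha>0$, and every instance with entries in $\cP$.
\end{defn}

\citet{lin} imposes consistency on the summed regret. Like \citet{xu26}, we impose it on each player, because in a general market one player's gain can hide another's linear loss. Algorithm~\ref{alg} is uniformly consistent by Theorem~\ref{thm:exact}.

Extend the partial matching of round $t$ to a permutation $\tilde\mu_t$ by a fixed rule. For $j\ne\mu^*(i)$, let $Y_{ij}(T)$ be the expected number of rounds $t\le T$ with $\tilde\mu_t(i)=j$. Put $Y_{i\mu^*(i)}(T)=0$.

\begin{lem}[Regret Decomposition]\label{lem:decomp}
For every policy, $Y(T)$ is balanced for $\mu^*$ and $\Reg(T)\ge r(Y(T))$. Moreover, $\sum_{i,j}Y_{ij}(T)\le\kappa\max_i\Reg_i(T)$, where $\kappa$ depends only on $U$.
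\end{lem}

\begin{thm}\label{thm:lower}
Let $\nu$ have entries in $\cP$ and all means below $1$. For every uniformly consistent policy, there are numbers $\gamma_T\to1$ and plans $x_T\in\cX(\nu)$ such that
\[
\Reg(T)\ge\gamma_T\,r(x_T)\log T\qquad\text{for all large }T.
\]
In particular, $\liminf_{T\to\infty}\Phi(\Reg(T)/\log T)\ge\Phi^*(\nu)$ for every objective $\Phi$.
\end{thm}

\begin{proof}[Proof Idea]
Take a rival of $\mu^*$, and raise the mean of each of its arcs with a positive gap until the rival blocks $\mu^*$. The core changes, but the rewards under $\mu^*$ do not. A consistent policy must therefore collect $(1-o(1))\log T$ units of information in total on these arcs, which is \eqref{eq:cover}.
\end{proof}

The full proofs of the lemma and the theorem are in Appendix~\ref{app:lower}. Call $z\in\R^N$ \emph{attainable} at $\nu$ if some uniformly consistent policy has $\limsup_T\Reg_i(T)/\log T\le z_i$ for all $i$.

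\begin{coro}[Exact Regret Region]\label{cor:region}
Let $\nu$ be as in Theorem~\ref{thm:lower}. For every objective, Algorithm~\ref{alg} satisfies $\Phi(\Reg(T)/\log T)\to\Phi^*(\nu)$. The set of attainable vectors is
\[
\{r(x):x\in\cX(\nu)\}+\R_+^N,
\]
and each of them is attained by a decentralized anytime policy.
\end{coro}

\begin{proof}
The first claim combines Theorems~\ref{thm:exact} and~\ref{thm:lower}. Apply these theorems to $\Phi_z(r)=\max_i(r_i-z_i)$. They show that $z$ is attainable if and only if $\Phi_z^*(\nu)\le0$, and that Algorithm~\ref{alg} with objective $\Phi_z$ then attains it. A linear program with finite value attains that value. So $\Phi_z^*(\nu)\le0$ holds exactly when $r(x)\le z$ for some $x\in\cX(\nu)$.
\end{proof}

Suppose that $\mu^*$ is a single cycle, which is the case covered by Lin's lower bound. Any arc $(i,j)$ outside $\mu^*$ forms a rival together with the path from $j$ to $i$ along $\mu^*$. Condition~\eqref{eq:cover} then becomes
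\begin{equation}\label{eq:single}
x_{ij}\ge1/K_{ij}\qquad\text{for all }j\ne\mu^*(i).
\end{equation}
A variant of Lin's hard instance with strict preferences now gives the worst case.

\begin{coro}\label{cor:worst}
Every instance with means below $1$ has $\Pmax^*(\nu)\le2(N-1)/\Gamma^2$. For every $0<\Delta\le1/N$, there is a Gaussian instance with $\Gamma=\Dm=\Delta$ and
\[
\Psum^*(\nu)\ge\Pmax^*(\nu)\ge\bigl(1-(N-1)\Delta\bigr)\frac{2(N-1)}{\Delta^2}.
\]
Hence the constant $2(N-1)$ is sharp, and the leading terms of \eqref{eq:max} and \eqref{eq:sum} have the optimal worst-case order.
\end{coro}

\begin{proof}
We have $K_{ij}\ge(\Delta_{ij})_+^2/2$. So the plan equal to $2/\Gamma^2$ outside $\mu^*$ lies in $\cX(\nu)$, which gives the upper bound.

For the lower bound, let $\mu^*$ be an $N$-cycle. Give $p_1$ utility $1-\Delta$ for $\mu^*(1)$, and utilities $0,\Delta,\dots,(N-2)\Delta$ for the other arms. Give every other player $p_k$ the utilities $0,\Delta,\dots,(N-1)\Delta$, with $\mu^*(k)$ ranked first and $\mu^*(1)$ second. By \eqref{eq:balance} and \eqref{eq:single}, every $x\in\cX(\nu)$ has $\sum_jx_{1j}\ge2(N-1)/\Delta^2$. Each nonzero gap of $p_1$ is at least $1-(N-1)\Delta$.
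\end{proof}

Two small markets show how far the exact values can lie from the earlier bounds.

\begin{exam}[Pooled evidence]\label{ex:two}
Two players with Gaussian rewards prefer their own arms, with gaps $\Delta_1\le\Delta_2$. The only rival is the swap, so $\Gamma=\Delta_2$ and $\Dm=\Delta_1$. The region has the single minimal point $z_i=2\Delta_i/(\Delta_1^2+\Delta_2^2)$. As $\Delta_1\to0$, the bound $N/\Dm^2$ diverges, while both optimal coefficients stay below $2/\Delta_2$.
\end{exam}

\begin{exam}[Displacement]
Take three players with Bernoulli rewards, a single trading cycle, and core utilities $3/4$. For small $\eta>0$, let $\Delta_{1,\mu^*(2)}=\eta^3$, $\Delta_{2,\mu^*(3)}=\eta^2$ and $\Delta_{3,\mu^*(1)}=1/4$, and let the other three nonzero gaps be $1/2$. Then $K_{ij}=\Theta(\Delta_{ij}^2)$, and the lower bound in Theorem~2 of \citet{lin} is $O(\eta^{-4})$ for every player. However, \eqref{eq:balance} and \eqref{eq:single} give
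\[
2r_2(x)+4r_3(x)\ge x_{2,\mu^*(1)}+x_{2,\mu^*(3)}\ge x_{1,\mu^*(2)}=\Omega(\eta^{-6}).
\]
So $\Pmax^*(\nu)$ exceeds that bound by an unbounded factor, even in a market to which it applies.
\end{exam}

\section{Conclusion and Discussion}

To first order, the cost of learning the core is the value of a linear program: exploration must be balanced, and it must put enough evidence on every rival cycle. Decentralized players can attain this value without knowing the horizon. Several questions remain.

\paragraph{Second-order Terms}
The exact constants are asymptotic, and our remainder of order $(\log T)^{7/8}$ is negligible only for very large $T$. We do not know the optimal second-order term.

\paragraph{Indifference}
The proofs of Theorem~\ref{thm:exact} and of \eqref{eq:max} use strict preferences only to ensure $\Gamma>0$, so they tolerate ties that leave the margin positive. We do not treat markets with $\Gamma=0$.

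\paragraph{Incentives}
We assume that the players follow the protocol. It is open which points of the region remain attainable when they can misreport their estimates.

\appendix

\section{Proofs for the Regret Upper Bounds}\label{app:upper}

We first record what an accurate table implies. Suppose that step $(h,s)$ begins with $\mu=\mu^*$ and that $\cF_{h,s}$ does not occur. Write $\eps=\eps_{h,s}\le2^{-h}$. By Lemma~\ref{lem:models}(i),
\begin{equation}\label{eq:g}
\Delta_{ij}\le g_{ij}\le\min\{1,\ \Delta_{ij}+4\eps+4^{-h}/s\},
\end{equation}
and $\Delta_{ij}-7\eps\le\theta_i-\rho(Q_{ij}^{+2\eps})\le\Delta_{ij}-\eps$. Lemma~\ref{lem:models}(iii) then gives
\begin{equation}\label{eq:w}
w_{ij}=0\ \text{ if }\Delta_{ij}\le0,\qquad
w_{ij}\ge\frac{\Delta_{ij}^2}{8}-4^{-h}\ge\frac{\Delta_{ij}^2}{9}\ \text{ if }\Delta_{ij}\ge14\cdot2^{-h}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:attempts}}

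Each entry of the table of step $s$ uses at least $n_{h,s}$ fresh samples, and their number is fixed before they are drawn. By Lemma~\ref{lem:models}(ii), the conditional probability that some entry is farther than $\eps_{h,s}$ from the truth is at most $2N^2(6Ns)^{-2}=1/(18s^2)$. This proves the first claim.

Let $h\ge h_0$, so that $14\cdot2^{-h}\le\Gamma$. Suppose that attempt $h$ starts and that no $\cF_{h,s}$ occurs. We show that the attempt never ends.
\begin{itemize}
\item The entries of $V$ are within $2\cdot2^{-h}$ of those of $U$. If $\TTC(V)\ne\mu^*$, Lemma~\ref{lem:rival}(i) gives a rival of $\mu^*$ with $\Delta_{ij}\le4\cdot2^{-h}<\Gamma$ on all arcs. This contradicts the definition of $\Gamma$, so the guess is $\mu^*$.
\item Every rival has an arc with $\Delta_{ij}\ge\Gamma$. On that arc $4^hw_{ij}\ge1$ by \eqref{eq:w}, so Line~\ref{l:check} is always passed.
\item In Line~\ref{l:vote}, $\dist(Q'_{ij},Q_{ij})\le\eps_{h,s+1}+\eps_{h,s}\le2\eps_{h,s}$ for all $i,j$.
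\end{itemize}
Hence $q_{h+1}\le q_h\sum_s1/(18s^2)\le q_h/10$ for $h\ge h_0$. The three sums follow because $2^{h_0}\le28/\Gamma$.\qed

\subsection{Proof of Lemma~\ref{lem:sound}}

Condition on any history that reaches Line~\ref{l:plan} of step $s$ with $\mu\ne\mu^*$. It suffices to show that the step passes with probability at most $e^{-\ell_s}=N^{-s}$. The conditioning fixes $Q$, $\theta$, $w$, $x=x^{h,s}$ and all matchings played in Lines~\ref{l:plan}--\ref{l:extra}. So the $Q'_{ij}$ are independent empirical distributions with fixed sample sizes $m_{ij}$. These satisfy $m_{ij}\ge\ell_sx_{ij}$ and $m_{i\mu(i)}\ge2\ell_s/\eps^2$.

Suppose first that $U(i,\mu(i))<\theta_i$ for some $i$. Passing requires
\[
\rho(Q'_{i\mu(i)})\ge\rho(Q_{i\mu(i)})-2\eps=\theta_i+\eps>U(i,\mu(i))+\eps .
\]
By Lemma~\ref{lem:models}(ii), this has probability at most $\exp(-m_{i\mu(i)}\eps^2/2)\le e^{-\ell_s}$.

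Otherwise, Lemma~\ref{lem:rival}(i) applied to $U$ gives a rival $C$ of $\mu$ with $U(i,j)\ge U(i,\mu(i))\ge\theta_i$ on all its arcs. By independence and Lemma~\ref{lem:models}(iv), the probability of passing is at most
\[
\prod_{(i,j)\in C}\exp\bigl(-m_{ij}K(Q_{ij}^{+2\eps},\theta_i)\bigr)
\le\exp\Bigl(-\ell_s\sum_{(i,j)\in C}w_{ij}x_{ij}\Bigr)\le e^{-\ell_s}.
\]
The last inequality is \eqref{eq:cover}. The cycle $C$ depends only on $\mu$ and $U$, so no union bound over rivals is needed.\qed

\subsection{Proof of Lemma~\ref{lem:account}}

A step $s\ge2$ is preceded by $N^{(s-1)(s-2)/2}$ rounds of Line~\ref{l:exploit}. If it begins by round $T$, then $s\le2+\sqrt{2\log T/\log N}\le S$. Also $\sum_{s\le S}\ell_s\le S^2\log N=16\log T$.

Charge $p_i$ the amount $\Delta_{ij}$ in a round in which she is matched to $a_j$, and $U(i,\mu^*(i))$ in a round in which she is unmatched. Her regret is the expected total charge, and each round costs at most $1$.

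Put $L_h=N4^h\log N+N^2h$. Lines~\ref{l:init}--\ref{l:guess} take $O(L_h)$ rounds. Since $\eps_{h,s}^{-2}=4^h\sqrt s$, the broadcasts and sweeps of step $s$ take $O(L_hs^{3/4})$ rounds. Lines~\ref{l:send}--\ref{l:vote} take $O(L_hs^{3/2})$ rounds in all. The expected charges in attempt $h$ up to round $T$ split as follows.
\begin{enumerate}
\item Lines~\ref{l:init}--\ref{l:guess} cost $O(q_hL_h)$.
\item By Lemma~\ref{lem:sound}, the expected number of rounds after a wrong guess is at most
\[
q_h\sum_{s\ge1}\Bigl(N^{-s(s-1)/2}\,O(L_hs^{3/2})+N^{-s(s+1)/2}N^{s(s-1)/2}\Bigr)=O(q_hL_h).
\]
\item After a correct guess, the rounds in Lines~\ref{l:extra} and~\ref{l:exploit} that play $\mu$ cost nothing. Broadcasts and sweeps cost $O(q_hL_hS^{7/4})$.
\item After a correct guess, Line~\ref{l:plan} in steps that are not good costs at most
\[
\sum_{s\le S}\PP(\cF_{h,s})\,O(L_hs^{3/2})=O(q_hL_hS^{1/2}).
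\]
\item At most one execution of Line~\ref{l:plan} is cut off by round $T$. It costs $O(q_hL_hS^{3/2})$.
\item Line~\ref{l:plan} of a step in $\cG_T$ costs at most $\ell_sr_i(x^{h,s})+N^2$. The terms $N^2$ add up to $O(q_hL_hS)$ in expectation.
\end{enumerate}
Summing over $h$ gives \eqref{eq:account} with remainder $O(S^{7/4}\sum_hq_hL_h)$. By Lemma~\ref{lem:attempts},
\[
\sum_hq_hL_h=O\bigl(N\Gamma^{-2}\log N+N^2\log^2(2/\Gamma)\bigr),
\]
so the remainder is $O(\cE(T))$.\qed

\subsection{Proof of Lemma~\ref{lem:quality}}

Objectives are nondecreasing in each coordinate. By \eqref{eq:g}, every $x'$ that is feasible in Line~\ref{l:lp} satisfies
\[
\Phi(r(x^{h,s}))\le\Phi(r^g(x^{h,s}))\le\Phi(r^g(x')).
\]
It remains to choose $x'$.

(a) Take $x'=u^h$ and use $g_{ij}\le1$.

(b) Let $y_{ij}=\min\{4^h,1/w_{ij}\}$ if $w_{ij}>0$, and $y_{ij}=0$ otherwise. Then $w_{ij}y_{ij}=\min\{4^hw_{ij},1\}$. Since $u^h$ satisfies \eqref{eq:cover}, so does $y$. By \eqref{eq:w}, $y_{ij}=0$ if $\Delta_{ij}\le0$, and $y_{ij}\le\min\{4^h,196/\Delta_{ij}^2\}$ otherwise. The $k$-th smallest positive gap in a row is at least $k\Dm$. Hence
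\[
\sum_jy_{ij}\le\int_0^\infty\min\Bigl\{4^h,\frac{196}{t^2\Dm^2}\Bigr\}\,dt=\frac{28\cdot2^h}{\Dm}.
\]
We realize $y$ through pairwise swaps, by setting $x'_{i,\mu^*(k)}=\max\{y_{i,\mu^*(k)},\,y_{k,\mu^*(i)}\}$. This expression is symmetric in $i$ and $k$ and vanishes for $i=k$, so $x'$ is balanced. Also $x'\ge y$, and its entries are at most $4^h$, so $x'$ is feasible. Finally,
\[
\Psum(r^g(x'))\le\sum_{i,j}x'_{ij}\le2\sum_{i,j}y_{ij}\le\frac{56N2^h}{\Dm}.
\]

(c) Choose $x^\circ\in\cX(\nu)$ with $\Phi(r(x^\circ))<c$. Then choose $\eta>0$ such that $x'=(1+\eta)x^\circ$ still has $\Phi(r(x'))<c$. In any good step,
\[
\dist(Q_{ij}^{+2\eps},\nu_{ij})\le3s^{-1/4},\qquad|\theta_i-U(i,\mu^*(i))|\le4s^{-1/4},
\]
the rounding errors are at most $1/s$, and $\eps^{-2}\ge\sqrt s$. None of these bounds depends on $h$ or on the sample path. By Lemma~\ref{lem:models}(v), once $s$ exceeds a fixed threshold, $w_{ij}\ge K_{ij}/(1+\eta)$ for all $i,j$, and the entries of $x'$ are at most $\eps^{-2}$. Then $x'$ is feasible. By \eqref{eq:g}, after increasing the threshold we also have $\Phi(r^g(x'))\le c$.\qed

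\section{Proofs for the Regret Lower Bound}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:decomp}}

Under any permutation, $p_i$ is away from $\mu^*(i)$ exactly when another player holds that arm. So $Y(T)$ is balanced. Utilities are nonnegative, so completing a matching cannot lower any player's mean reward. This gives $\Reg(T)\ge r(Y(T))$.

We claim that a balanced $x$ with $r(x)\le0$ is zero. Go through the trading cycles of $U$ in order, and suppose that the rows of all players in earlier cycles vanish. By \eqref{eq:balance}, the columns of their core arms vanish too. A player $p_i$ in the next cycle has $\Delta_{ij}>0$ in every remaining column $j\ne\mu^*(i)$. Thus $r_i(x)\le0$ forces her row to vanish, and the claim follows by induction.

The continuous function $\max_ir_i(x)$ is therefore positive on the compact set of balanced $x$ with $\sum_{i,j}x_{ij}=1$. Let $1/\kappa$ be its minimum there. By homogeneity,
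\[
\sum_{i,j}Y_{ij}(T)\le\kappa\max_ir_i(Y(T))\le\kappa\max_i\Reg_i(T),
\]
as required.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a rival $C$ of $\mu^*$ and $\eta>0$. On each arc of $C$ with $\Delta_{ij}>0$ we have $K_{ij}>0$. By Lemma~\ref{lem:models}(iii), we can choose $\nu'_{ij}\in\cP$ with
\[
\rho(\nu'_{ij})>U(i,\mu^*(i)),\qquad D(\nu_{ij},\nu'_{ij})\le(1+\eta)K_{ij}.
\]
Leave all other entries unchanged. At most one entry changes in each row. If its new mean ties with another entry, lower it slightly, by translation in model (S) or by mixing with $\nu_{ij}$ in model (B). Neither operation increases the divergence. Thus $\nu'$ is an instance. In $\nu'$, every player on $C$ weakly prefers her arc of $C$ to her arm under $\mu^*$. By Lemma~\ref{lem:rival}(ii), the core of $\nu'$ is not $\mu^*$.

Let $A$ be the event that $\tilde\mu_t\ne\mu^*$ in at least $T/2$ of the first $T$ rounds. Fix $\alpha\in(0,1)$. By Lemma~\ref{lem:decomp} and consistency, in each of the two instances $\tilde\mu_t$ differs from that instance's core in $o(T^\alpha)$ rounds in expectation. Markov's inequality gives
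\[
\PP_\nu(A)+\PP_{\nu'}(A^c)=o(T^{\alpha-1}).
\]
Under $\nu$, a changed pair $(i,j)$ is sampled at most $Y_{ij}(T)$ times in expectation. Lemma~\ref{lem:change} now shows that, for all large $T$,
\[
(1+\eta)\sum_{(i,j)\in C}K_{ij}Y_{ij}(T)\ge(1-\alpha)\log T .
\]
Since $\eta$ and $\alpha$ are arbitrary and there are finitely many rivals,
\[
\gamma_T:=\min\Bigl\{1,\ \min_C\sum_{(i,j)\in C}\frac{K_{ij}Y_{ij}(T)}{\log T}\Bigr\}\longrightarrow1 .
\]
For large $T$, put $x_T=Y(T)/(\gamma_T\log T)$. It is balanced and satisfies \eqref{eq:cover} with weights $K_{ij}$, so $x_T\in\cX(\nu)$. Lemma~\ref{lem:decomp} gives $\Reg(T)\ge\gamma_Tr(x_T)\log T$. Finally,
\[
\Phi\!\left(\frac{\Reg(T)}{\log T}\right)\ge\Phi(\gamma_Tr(x_T))\ge\gamma_T\Phi^*(\nu)-(1-\gamma_T)\max_{(v,b)\in\mathcal V}|b|,
\]
and the right side tends to $\Phi^*(\nu)$.\qed

\section{Technical Lemmas}

\begin{lem}[Reward Models]\label{lem:models}
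Let $P$ be a reward distribution of the model, and let $\hat P_n$ be the empirical distribution of $n$ independent samples from $P$. Let $Q$ and $Q_k$ be fixed distributions with finite means. In model (B), assume that they are supported on $[0,1]$ and that $m,m_k<1$.
\begin{itemize}
\item[(i)] $|\rho(P)-\rho(Q)|\le\dist(P,Q)$, $\dist(Q^{+\eps},Q)\le\eps$, and $\rho(Q)\le\rho(Q^{+\eps})\le\rho(Q)+\eps$.
\item[(ii)] $\PP(\dist(\hat P_n,P)>\eps)\le2e^{-n\eps^2/2}$ and $\PP(\rho(\hat P_n)>\rho(P)+\eps)\le e^{-n\eps^2/2}$.
\item[(iii)] $K(Q,m)\ge(m-\rho(Q))_+^2/2$, and $K(Q,m)=0$ if $m\le\rho(Q)$. If $P\in\cP$ and $\rho(P)<m<1$, then $K(P,m)=D_{\inf}(P,m,\cP)$.
\item[(iv)] If $\rho(P)\ge m$, then $\PP(\dist(\hat P_n,Q)\le\eps)\le\exp(-nK(Q^{+\eps},m))$.
\item[(v)] If $\dist(Q_k,P)\to0$ and $m_k\to m$, then $\liminf_kK(Q_k,m_k)\ge K(P,m)$.
\end{itemize}
\end{lem}

\begin{proof}
In model (S), parts (ii) and (iv) are the subgaussian tail bound \citep[Corollary~5.5]{ls20}. The other parts follow from the definitions and from $D(\mathcal N(u,1),\mathcal N(u',1))=(u-u')^2/2$. Now consider model (B).

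Part (i) follows from $\rho(Q)=\int_0^1(1-F_Q(y))\,dy$. Part (ii) follows from Hoeffding's inequality and from the bound $\PP(\dist(\hat P_n,P)>\eps)\le2e^{-2n\eps^2}$ of \citet{massart}.

In (iii), the identity with $D_{\inf}$ is the dual formula of \citet{ht10}; see also \citet{ghms22}. The quadratic bound then follows from Pinsker's inequality. If $m\le\rho(Q)$, Jensen's inequality shows that $\lambda=0$ is optimal.

For (iv), let $\lambda$ attain $K(Q^{+\eps},m)$, and put $f(y)=\log(1+\lambda(m-y))$. If $\dist(\hat P_n,Q)\le\eps$, then $Q^{+\eps}$ stochastically dominates $\hat P_n$. Since $f$ is nonincreasing, the samples then satisfy $\sum_{k=1}^nf(X_k)\ge nK(Q^{+\eps},m)$. On the other hand, $\E e^{f(X_k)}=1+\lambda(m-\rho(P))\le1$. Markov's inequality proves the claim.

For (v), fix $0\le\lambda<1/(1-m)$. This $\lambda$ is admissible for $m_k$ when $k$ is large. The functions $\log(1+\lambda(m_k-y))$ converge uniformly on $[0,1]$ to a continuous function, and $Q_k\to P$ weakly. So $\liminf_kK(Q_k,m_k)\ge\E_P\log(1+\lambda(m-X))$. By concavity in $\lambda$, the supremum of the right side over such $\lambda$ is $K(P,m)$.
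\end{proof}

The last lemma combines the divergence decomposition for this model \citep[Appendix~B]{lin} with the Bretagnolle--Huber inequality \citep[Theorem~14.2]{ls20}.

\begin{lem}[Change of Measure]\label{lem:change}
Let $N_{ij}(T)$ count the rounds $t\le T$ in which $p_i$ is matched to $a_j$. For any policy, any instances $\nu,\nu'$, and any event $A$ determined by the first $T$ rounds,
\[
\PP_\nu(A)+\PP_{\nu'}(A^c)\ge\frac12\exp\Bigl(-\sum_{i,j}\E_\nu[N_{ij}(T)]\,D(\nu_{ij},\nu'_{ij})\Bigr).
\]
\end{lem}

\end{document}
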